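# Sharp Rates for Multi-Marginal IPF with Unbounded Costs, with Applications to Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-marginal Iterative Proportional Fitting (mIPF), or the multi-marginal Sinkhorn algorithm, computes entropic transport plans with $K$ prescribed marginals. For unbounded costs, Noble, De Bortoli, Doucet and Durmus (2023) proved its convergence, without a rate, under a closedness condition and a uniform bound on the iterates. We prove a non-asymptotic bound in relative entropy for every $K$ and every integrable cost with an integrable separable lower bound. Neither of their two conditions is needed. For tree-structured quadratic costs and marginals with finite entropy and $p$ moments, the error is $o(n^{1-p/2})$ if $2\le p<4$ and $O(n^{-1})$ if $p\ge4$. These exponents do not depend on $K$, and we show that they are optimal. The exponent exceeds $1$ for sub-Gaussian marginals, and convergence is geometric if, in addition, the regularization is large enough. The results apply in particular to regularized Wasserstein barycenters.

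## 1 Introduction

Entropic multi-marginal optimal transport looks for the distribution with $K$ given marginals that is closest in relative entropy to a reference measure. When the cost is a sum of quadratic interactions along a tree, this problem includes regularized Wasserstein barycenters (Benamou et al., 2015; Haasler et al., 2021). Its standard solver, mIPF, corrects one marginal at a time.

For bounded costs, mIPF converges geometrically (Carlier, 2022). For unbounded costs, the quantitative theory mostly concerns $K=2$, where the updates satisfy a comparison principle and the marginal errors decrease monotonically. These tools are not available for $K\ge3$.

Noble et al. (2023, Proposition 6) proved that cyclic mIPF converges in total variation on non-compact spaces. Besides feasibility and absolute continuity conditions, they assume that $\bigoplus_i\mathrm L^1(\mu_i)$ is closed in $\mathrm L^1(\pi^\star)$, where $\pi^\star$ is the unknown solution. They also assume that the ratios of successive scaling functions are bounded along the whole trajectory. They leave rates for unbounded costs as an open problem.

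**Motivations and contributions.** We solve this problem under assumptions on the data alone. Our main result, Theorem 2, bounds the error of the last iterate by an explicit truncated moment of the cost. The constant depends only on the longest gap between two updates of the same marginal. On any tree with quadratic cost, regularization $\varepsilon$ and largest edge weight $\bar w$, we obtain the following rates for marginals of finite entropy.

| Integrable under each marginal | $\mathrm{KL}(\pi^\star\mid\pi^n)$ | Lower bound |
|---|---|---|
| $\lvert x\rvert^p$, $2\le p<4$ | $o(n^{1-p/2})$ | exponent optimal |
| $\lvert x\rvert^4$ | $O(n^{-1})$ | exponent optimal, even if $e^{\lvert x\rvert^\beta}$ is integrable for all $\beta\in(0,2)$ |
| $e^{\lambda\lvert x\rvert^2}$, some $\lambda>0$ | $O(n^{-1-\kappa})$, some $\kappa>0$ | |
| $e^{12\bar w\lvert x\rvert^2/\varepsilon}$ | $O(e^{-\kappa n})$, some $\kappa>0$ | |

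No log-concavity, smoothness or connectedness of the supports is required.

**Notation.** Let $K\ge2$ and let $(\mathsf X_i,\mu_i)$, $1\le i\le K$, be probability spaces. Set $\mathsf X=\prod_i\mathsf X_i$, $m=\bigotimes_i\mu_i$ and $\mu_{-i}=\bigotimes_{j\ne i}\mu_j$. The $i$-th marginal of $\pi$ is $\pi_i$, and $\pi$ is a *coupling* if $\pi_i=\mu_i$ for all $i$. We write $(\oplus f)(x)=\sum_if_i(x_i)$, $y^\pm=\max(\pm y,0)$ and $a\wedge b=\min(a,b)$. Inequalities between functions hold almost everywhere.

## 2 Background and setting

**Multi-marginal Schrödinger bridge.** Given a probability measure $\pi^0$ on $\mathsf X$, we consider
$$\pi^\star=\operatorname{argmin}\{\mathrm{KL}(\pi|\pi^0):\ \pi_i=\mu_i,\ 1\le i\le K\}.\tag{mSB}$$

**Multi-marginal IPF.** A *schedule* is a sequence $(i_t)_{t\ge0}$ in $\{1,\dots,K\}$. It defines the iterates
$$\pi^{t+1}=\operatorname{argmin}\{\mathrm{KL}(\pi|\pi^t):\pi_{i_t}=\mu_{i_t}\}=\frac{\mathrm d\mu_{i_t}}{\mathrm d\pi^t_{i_t}}(x_{i_t})\,\pi^t.\tag{mIPF}$$
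Throughout the paper, every block of $L$ consecutive terms of the schedule contains every index. The cyclic schedule has $L=K$. Reshuffling the indices between cycles, as in the experiments of Noble et al. (2023), gives $L=2K-1$.

**Tree-based framework.** Consider a finite tree with leaves $1,\dots,K$, edge weights $w_{v,v'}\in(0,\bar w]$, and a variable $x_v\in\mathbb R^d$ at each vertex. Fix $\varepsilon>0$ and direct the edges away from a root $v_0$. The reference measure is
$$\pi^0=\pi^0_{v_0}\bigotimes_{(v,v')}\mathrm N\Big(x_v,\frac{\varepsilon}{2w_{v,v'}}\mathrm I_d\Big)(\mathrm dx_{v'}).$$
Either $v_0$ is a leaf and $\pi^0_{v_0}=\mu_{v_0}$, or $v_0$ is internal and $\pi^0_{v_0}$ is a non-degenerate Gaussian. The problem (TreeSB) of Noble et al. (2023) is (mSB) for this reference measure, with constraints on the leaves only. Its iterates are again given by (mIPF).

## 3 Quantitative properties of mIPF

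We work under the following assumption.

**A1.** $\pi^0=e^{-c}m$ with $c\in\mathrm L^1(m)$, and there are functions $W_i\in\mathrm L^1(\mu_i)$, $W_i\ge1$, such that
$$c\ge-\oplus W,\qquad \int c\,\mathrm d\mu_{-i}\le W_i\quad(1\le i\le K).$$

The second inequality can always be arranged by enlarging $W_i$. Thus **A1** asks only for an integrable cost with an integrable separable lower bound. Existence of a solution is classical (Csiszár, 1975; Nutz, 2021). We include a short proof because it also gives bounds that we need.

**Proposition 1.** *Assume **A1**. Then (mSB) has a unique solution, and $\pi^\star=e^{\oplus\psi^\star}\pi^0$ with $\psi^\star_i\in\mathrm L^1(\mu_i)$.*

We now state our main result.

**Theorem 2.** *Assume **A1**. There is a constant $C_L$, depending only on $L$, such that for all $n\ge1$,*
$$2\|\pi^n-\pi^\star\|_{\mathrm{TV}}^2\le\mathrm{KL}(\pi^\star|\pi^n)\le C_L\,\rho(n),\qquad \rho(n)=\sum_{i=1}^K\int\min\Big(W_i,\frac{W_i^2}{n}\Big)\mathrm d\mu_i .$$

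**Corollary 3.** *Assume **A1**. If all $W_i\in\mathrm L^{1+\gamma}(\mu_i)$, then $\mathrm{KL}(\pi^\star|\pi^n)$ is $o(n^{-\gamma})$ for $\gamma\in[0,1)$, and $O(n^{-1})$ for $\gamma=1$. If $\pi^0\propto e^{-c_0/\varepsilon}m$ with $0\le c_0\in\mathrm L^2(m)$, then **A1** holds and*
$$\mathrm{KL}(\pi^\star|\pi^n)\le KC_L\,\big(1+2\|c_0\|_{\mathrm L^2(m)}/\varepsilon\big)^2\,n^{-1}.$$

The difficulty in Theorem 2 lies in the negative parts of the potentials of $\pi^n$. Jensen's inequality bounds these potentials from above, but the usual lower bound requires exponential moments. We replace it with two estimates.

First, the set where a potential is very negative has measure at most a tail term plus an *arbitrarily small* multiple of the entropy dissipated in the last $2L$ steps. Second, a potential falls by at most $1$ per step, up to an error controlled in $\mathrm L^3$ by the dissipation. These estimates close an induction on $n$. The arbitrarily small multiple is what prevents a loss in the exponent as $K$ grows.

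Exponential moments give faster rates.

**A2.** In addition to **A1**, $c\le\oplus W$, and there is $\lambda>0$ such that $\int e^{\lambda W_i}\mathrm d\mu_i<\infty$ for all $i$.

**Theorem 4.** *Assume **A2**.*

*(a) There is $\kappa>0$ such that $\mathrm{KL}(\pi^\star|\pi^n)=O(n^{-1-\kappa})$.*

*(b) If $\lambda\ge6$, there is $\kappa>0$ such that $\mathrm{KL}(\pi^\star|\pi^n)=O(e^{-\kappa n})$.*

The proofs are given in Appendix B.

## 4 Application to Wasserstein barycenters

We return to (TreeSB). The next assumption is the condition under which Noble et al. (2023) verify that this problem is feasible.

**A3.** Each $\mu_i$ has a finite second moment and a Lebesgue density $g_i$ with $\log g_i\in\mathrm L^1(\mu_i)$.

**Theorem 5.** *Assume **A3**. For every tree, all weights and every $\varepsilon>0$, (TreeSB) has a unique solution $\pi^\star$, and the following hold.*

*(a) There is $C<\infty$ such that for all $n\ge1$,*
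$$\mathrm{KL}(\pi^\star|\pi^n)\le C\sum_{i=1}^K\int\min\Big(|x|^2,\frac{|x|^4}{n}\Big)\mathrm d\mu_i(x).$$
*With finite moments of order $p$, this is $o(n^{1-p/2})$ for $2\le p<4$ and $O(n^{-1})$ for $p\ge4$.*

*(b) If $\int e^{\lambda|x|^2}\mathrm d\mu_i<\infty$ for some $\lambda>0$ and all $i$, then $\mathrm{KL}(\pi^\star|\pi^n)=O(n^{-1-\kappa})$ for some $\kappa>0$. If $\lambda\ge12\bar w/\varepsilon$, the convergence is geometric.*

*(c) At each internal vertex $v$, the densities $p^n_v,p^\star_v$ of $\pi^n_v,\pi^\star_v$ satisfy, for every multi-index $\alpha$,*
$$\|\partial^\alpha(p^n_v-p^\star_v)\|_\infty\le C_\alpha\,\mathrm{KL}(\pi^\star|\pi^n)^{1/2}.$$

Consider a star rooted at a leaf whose marginal has a positive density. Noble et al. (2023, Proposition 7) identify the central marginal of $\pi^\star$ with a doubly regularized Wasserstein barycenter in the sense of Chizat (2023). Theorem 5 therefore gives uniform rates for the density of this barycenter and all its derivatives.

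The exponents in Theorem 5(a) cannot be improved.

**Theorem 6.** *Consider (TreeSB) rooted at a leaf, with any $K\ge2$, any $\varepsilon>0$ and any schedule as in Section 2.*

*(a) Let $p\in(2,4)$ and let $X$ have density proportional to $(1+|x|)^{-d-p}$. Let $\mu_i$ be the law of $\sigma_iX$, where the $\sigma_i>0$ are not all equal. On every tree, there is $C<\infty$ such that for all $n\ge1$,*
$$C^{-1}n^{1-p/2}\le\mathrm{KL}(\pi^\star|\pi^n)\le Cn^{1-p/2}.$$

*(b) There is a probability measure $\mu$ on $\mathbb R$, with bounded density and $\int e^{|x|^\beta}\mathrm d\mu<\infty$ for all $\beta\in(0,2)$, with the following property. On a star with equal weights and $\mu_1=\dots=\mu_K=\mu$,*
$$\limsup_{n\to\infty}n^{1+\kappa}\,\mathrm{KL}(\pi^\star|\pi^n)=\infty\qquad\text{for every }\kappa>0 .$$

The marginals in (a) have all moments of order less than $p$. Hence the exponent $\min(p/2-1,1)$ is optimal for every moment order $p\ge2$. By (b), the Gaussian-type tail in Theorem 5(b) cannot be replaced by $e^{-|x|^\beta}$ with $\beta<2$. The proofs are given in Appendix C.

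## 5 Related work

**Multi-marginal IPF.** Csiszár (1975) proved convergence on finite spaces. For bounded costs, Di Marino and Gerolin (2020) proved convergence and Carlier (2022) a geometric rate. The closest work is Noble et al. (2023), which extends the qualitative argument of Rüschendorf (1995). Shi and Estep (2026) follow the same strategy for push-forward constraints, under conditions on the iterates or a weak dependence condition on the reference measure. We know of no earlier sharp rate for $K\ge3$ under moment assumptions.

**Two marginals.** Léger (2021) bounded the marginal errors by $O(1/n)$. Nutz and Wiesel (2023) proved convergence of the couplings for exponentially integrable costs. Ghosal and Nutz (2022) obtained the rate $O(1/n)$ in relative entropy under exponential moments, which for the quadratic cost means sub-Gaussian marginals. Theorem 5 gives this rate for $\mathrm{KL}(\pi^\star|\pi^n)$ with four moments and any $K$. Brannan and Gerolin (2027) proved convergence without a rate under the case $K=2$ of **A1**, using the comparison principle. Geometric rates are known under log-concavity-type conditions (Conforti et al., 2023; Chiarini et al., 2024) and for light tails (Eckstein, 2025).

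**Earlier ideas used here.** The entropy identity (1) goes back to Csiszár (1975), and the Jensen bound on the potentials is standard (Nutz, 2021). Ghosal and Nutz (2022) bound the joint entropy by pairing potentials with marginal errors, and Lemma 9 is a truncated form of this idea. The proof of Theorem 4(b) uses a weighted version of Carlier's splitting of the variance under a product measure.

## 6 Discussion

We have determined the optimal convergence exponents of mIPF on trees under moment assumptions, for any number of leaves.

Some limitations remain. Our proof gives a constant $C_L$ that grows like a tower of exponentials in $L$, and we do not know whether polynomial growth is possible. We have not optimized $\kappa$ or the threshold $6$ in Theorem 4. For a general reference measure, **A1** replaces the abstract hypotheses of Noble et al. (2023), and we do not claim that it follows from them. Finally, our results concern exact iterates and do not account for the training and discretization errors of diffusion-based implementations.

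## References

- J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, G. Peyré (2015). Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.* 37.
- Z. Brannan, A. Gerolin (2027). Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181.
- G. Carlier (2022). On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM J. Optim.* 32.
- A. Chiarini, G. Conforti, G. Greco, L. Tamanini (2024). A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.
- L. Chizat (2023). Doubly regularized entropic Wasserstein barycenters. arXiv preprint.
- G. Conforti, A. Durmus, G. Greco (2023). Quantitative contraction rates for Sinkhorn's algorithm: beyond bounded costs and compact marginals. arXiv:2304.04451.
- I. Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
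- S. Di Marino, A. Gerolin (2020). An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *J. Sci. Comput.* 85.
- S. Eckstein (2025). Hilbert's projective metric for functions of bounded growth and exponential convergence of Sinkhorn's algorithm. *Probab. Theory Related Fields*.
- P. Ghosal, M. Nutz (2022). On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.
- I. Haasler, A. Ringh, Y. Chen, J. Karlsson (2021). Multimarginal optimal transport with a tree-structured cost and the Schrödinger bridge problem. *SIAM J. Control Optim.* 59.
- J. Komlós (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18.
- F. Léger (2021). A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.* 84.
- M. Noble, V. De Bortoli, A. Doucet, A. Durmus (2023). Tree-based diffusion Schrödinger bridge with applications to Wasserstein barycenters. *NeurIPS*. arXiv:2305.16557.
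- M. Nutz (2021). *Introduction to Entropic Optimal Transport*. Lecture notes.
- M. Nutz, J. Wiesel (2023). Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm. *Ann. Probab.* 51.
- L. Rüschendorf (1995). Convergence of the iterative proportional fitting procedure. *Ann. Statist.* 23.
- H. Shi, D. Estep (2026). An iterative procedure for statistical calibration. arXiv:2611.33561.

## Appendix organization

Appendix A collects notation and standard facts. Appendix B proves the results of Section 3, and Appendix C those of Section 4.

## A Additional notation

The Hellinger distance $h(P,Q)=(\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2)^{1/2}$ is a metric. It does not increase under marginalization, and $h(P,Q)^2\le\mathrm{KL}(P|Q)$. We also use the following facts.

- *Pinsker's inequality:* $2\|P-Q\|^2_{\mathrm{TV}}\le\mathrm{KL}(P|Q)$.
- *The entropy inequality:* $\int f\,\mathrm dP\le\mathrm{KL}(P|Q)+\log\int e^f\mathrm dQ$ for bounded $f$.
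- *Komlós's theorem (1967):* a bounded sequence in $\mathrm L^1$ of a probability space has a subsequence such that, along every further subsequence, the Cesàro means converge almost everywhere to one integrable function.

Under **A1**, write $\pi_\psi=e^{\oplus\psi-c}m$ and $r^t_i=\mathrm d\pi^t_i/\mathrm d\mu_i$. Then $\pi^t=\pi_{\psi^t}$, where $\psi^0=0$ and step $t$ subtracts $\log r^t_{i_t}$ from $\psi^t_{i_t}$. With $\varphi(r)=r-1-\log r\ge0$, set
$$G_t=\mathrm{KL}(\pi^\star|\pi^t),\qquad\Delta_t=\mathrm{KL}(\pi^{t+1}|\pi^t)=\int\varphi(r^t_{i_t})\,\mathrm d\mu_{i_t},\qquad u^t=\psi^t-\psi^\star,\qquad U^t=\oplus u^t .$$
Set $S_n=n^{-2/3}\sum_{t<n}\Delta_t^{1/3}$ and, for $n\ge2L$,
$$D_n=\sum_{t=n-2L}^{n-1}\Delta_t,\qquad E_n=nD_n+S_n^3 .$$
For $n\ge L$, let $t_i(n)\in(n-L,n]$ be the largest $t\le n$ with $i_{t-1}=i$. At $t=t_i(n)$ we have $\pi^t_i=\mu_i$ and $\psi^t_i=\psi^n_i$. Finally, let
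$$\tau(s)=\sum_j\mu_j(W_j>s),\qquad\Phi_M(y)=\min\Big(|y|,\frac{y^2}M\Big)=\frac{(|y|\wedge M)^2}{M}+(|y|-M)^+ .$$
We have $\Phi_M(by)\le b^2\Phi_M(y)$ for $b\ge1$, hence $\Phi_M(y+z)\le4\Phi_M(y)+4\Phi_M(z)$. Also $\Phi_{\theta M}\le\theta^{-1}\Phi_M$ for $\theta\in(0,1]$.

## B Proofs of Section 3

### B.1 Proof of Proposition 1

Consider the convex set
$$\mathcal C=\Big\{\psi\in\textstyle\prod_i\mathrm L^1(\mu_i):\ \psi_i\le W_i\text{ and }\int\psi_i\,\mathrm d\mu_i\ge0\text{ for all }i,\ \ \pi_\psi(\mathsf X)\le1\Big\}.$$
It contains $0$, and its elements satisfy $\|\psi_i\|_1\le2\|W_i\|_1$.

Let $\psi\in\mathcal C$ and $r=\int e^{\oplus\psi-c}\mathrm d\mu_{-i}$. Jensen's inequality and **A1** give $\psi_i-W_i\le\log r\le r-1$. Hence $\psi_i'=\psi_i-\log r$ is integrable, $\psi'_i\le W_i$, and
$$\int(\psi'_i-\psi_i)\,\mathrm d\mu_i=\int\varphi(r)\,\mathrm d\mu_i+1-\int r\,\mathrm d\mu_i\ge0,$$
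with equality only if $r=1$. The updated measure has mass one. So $\mathcal C$ is stable under updates, and $\psi^t\in\mathcal C$ for all $t$.

Take a maximizing sequence in $\mathcal C$ for $J(\psi)=\sum_i\int\psi_i\,\mathrm d\mu_i$. By Komlós's theorem and convexity, we may assume that it converges almost everywhere to some $\psi^\star$. Fatou's lemma, applied to $W_i-\psi_i$ and to $e^{\oplus\psi-c}$, shows that $\psi^\star$ belongs to $\mathcal C$ and maximizes $J$. No update can increase $J$ at $\psi^\star$, so $\pi^\star=\pi_{\psi^\star}$ is a coupling. Every coupling $\pi$ satisfies $\mathrm{KL}(\pi|\pi^0)=\mathrm{KL}(\pi|\pi^\star)+J(\psi^\star)$, which proves the proposition. $\square$

Since $G_t=J(\psi^\star)-J(\psi^t)$, we have also shown that
$$\psi^t_i\le W_i,\qquad\psi^\star_i\le W_i,\qquad G_t-G_{t+1}=\Delta_t,\qquad G_0\le\rho(1).\tag{1}$$

### B.2 Proofs of Theorem 2 and Corollary 3

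We assume **A1** and first compare the marginals of the iterates with their targets.

**Lemma 7.** *Let $n\ge2L$.*

*(a) For every $i$, $h(\pi^n_i,\mu_i)^2\le LD_n$.*

*(b) For every $\eta>0$ there is $\Gamma\ge1$, depending only on $\eta$ and $L$, such that for all $t\in[n-L,n]$, all $j$ and all measurable $A\subset\mathsf X_j$,*
$$\pi^t_j(A)\le\eta D_n+\Gamma\mu_j(A).$$

*Proof.* (a) We have $h(\pi^n_i,\mu_i)\le h(\pi^n,\pi^{t_i(n)})\le\sum_{t=n-L}^{n-1}\Delta_t^{1/2}$. Apply the Cauchy–Schwarz inequality.

(b) For measurable $B\subset\mathsf X$ and $b>0$, the entropy inequality with $f=(b/\eta)\mathbf 1_B$ gives
$$b\,\pi^{k+1}(B)\le\eta\Delta_k+\eta e^{b/\eta}\,\pi^k(B).$$
Define an increasing sequence by $\Gamma_0=1$ and $\Gamma_{l+1}=\eta e^{\Gamma_l/\eta}$. We claim that for all $k,l\ge0$,
$$\pi^{k+l}(B)\le\eta(\Delta_k+\dots+\Delta_{k+l-1})+\Gamma_l\,\pi^k(B).$$
This is clear for $l=0$. To pass from $l$ to $l+1$, apply the claim from time $k+1$, and then the previous inequality with $b=\Gamma_l$. Now take $k=t_j(t)$, $l=t-k$, $B=\{x_j\in A\}$ and $\Gamma=\Gamma_L$. $\square$

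The next lemma contains the two estimates on the negative parts of the potentials.

**Lemma 8.** *Let $\eta,\Gamma$ be as in Lemma 7. For all $i$, $s>0$ and $n\ge2L$,*
$$\mu_i(\psi^\star_i<-2Ks)\le2\tau(s),\qquad\mu_i(\psi^n_i<-2Ks)\le2K\eta D_n+2\Gamma\tau(s).\tag{2}$$
*Moreover, for all $n\ge1$,*
$$\|(-\psi^n_i-n)^+\|_{\mathrm L^3(\mu_i)}\le3n^{2/3}S_n .\tag{3}$$

*Proof.* If $s<1$, then $\tau(s)=K$ and (2) is trivial. Let $s\ge1$. Take $\psi\in\mathcal C$ such that $\pi=\pi_\psi$ has $i$-th marginal $\mu_i$, and put $A=\{\psi_i<-2Ks\}$. Where $x_i\in A$ and $W_j(x_j)\le s$ for all $j$, we have
$$\oplus\psi-c\le-2Ks+(K-1)s+Ks\le-1 .$$
Therefore $\mu_i(A)=\pi(x_i\in A)\le e^{-1}\mu_i(A)+\sum_j\pi_j(W_j>s)$, and so
$$\mu_i(A)\le2\sum_j\pi_j(W_j>s).$$
Taking $\psi=\psi^\star$ gives the first bound in (2). Taking $\psi=\psi^{t_i(n)}$ and using Lemma 7(b) gives the second.

For $r>0$, the inequality $\log r\le r/e$ implies $r\le e(r-\log r)=e(1+\varphi(r))$. Since $1+y\le(1+y^{1/3})^3$ for $y\ge0$, it follows that $\log r\le1+3\varphi(r)^{1/3}$. Thus
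$$-\psi^n_i\le n+3\sum_{t<n,\ i_t=i}\varphi(r^t_i)^{1/3},$$
and Minkowski's inequality gives (3). $\square$

We now bound the joint error in terms of the marginal errors.

**Lemma 9.** *Let $\pi=e^U\pi^\star$ be a probability measure, where $U=\oplus u$ and $u_i\in\mathrm L^1(\mu_i)$. For every $M\ge1$,*
$$\mathrm{KL}(\pi^\star|\pi)\le4K\sum_i\Big(M\,h(\pi_i,\mu_i)^2+\int\Phi_M(u_i)\,\mathrm d\mu_i\Big).$$

*Proof.* Put $r_i=\mathrm d\pi_i/\mathrm d\mu_i$, $H=\sum_ih(\pi_i,\mu_i)^2$ and $P=\sum_i\int\Phi_M(u_i)\,\mathrm d\mu_i$. Let $\tilde u_i$ be $u_i$ clipped to $[-M,M]$, let $\tilde U=\oplus\tilde u$, and let $B=\bigcup_i\{|u_i(x_i)|>M\}$. From $r_i\le2+2(\sqrt{r_i}-1)^2$ we get $\pi(B)\le2P/M+2H$.

We have $\mathrm{KL}(\pi^\star|\pi)=\int(e^U-1-U)\,\mathrm d\pi^\star$. Outside $B$, the integrand is at most $U(e^U-1)=\tilde U(e^U-1)$. On $B$,
$$e^U-1-U-\tilde U(e^U-1)\le(1+KM)e^U+\sum_i(|u_i|-M)^+ .$$
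Consequently,
$$\mathrm{KL}(\pi^\star|\pi)\le\sum_i\int\tilde u_i(r_i-1)\,\mathrm d\mu_i+(1+KM)\pi(B)+P .$$
Writing $r_i-1=2(\sqrt{r_i}-1)+(\sqrt{r_i}-1)^2$ gives
$$\tilde u_i(r_i-1)\le\tilde u_i^2/M+2M(\sqrt{r_i}-1)^2 .$$
So the sum above is at most $P+2MH$. The total is at most $(2K+4)(P+MH)\le4K(P+MH)$. $\square$

To estimate the integrals of $\Phi_n$, define for $\alpha>0$
$$\rho_\alpha(n)=\int_0^n\frac{2s}n\,(\alpha\wedge\tau(s))\,\mathrm ds+n\tau(n)+\int_n^\infty\tau(s)\,\mathrm ds .$$
Since $\rho(n)=\int_0^n\frac{2s}n\tau(s)\,\mathrm ds+\int_n^\infty\tau(s)\,\mathrm ds\ge n\tau(n)$, we have $\rho_\alpha\le2\rho$.

**Lemma 10.** *For every $\delta>0$ there is $C(\delta,L)$ such that, if $n\ge2L$ and $\mu_i(A)\le\alpha$, then*
$$\int_A\Phi_n(u^n_i)\,\mathrm d\mu_i\le\delta E_n+C(\delta,L)\,\rho_\alpha(n).$$

*Proof.* Here $C$ denotes constants depending only on $L$; recall that $K\le L$. Fix $\eta>0$, and set $v=|u^n_i|/(3K)$ and $a=\eta nD_n+\Gamma\rho_\alpha(n)$. By (1),
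$$|u^n_i|\le W_i+\max\big((\psi^n_i)^-,(\psi^\star_i)^-\big).\tag{4}$$
Together with (2), this gives $\mu_i(v>s)\le2K\eta D_n+5\Gamma\tau(s)$. Hence
$$\int_A\frac{(v\wedge n)^2}n\,\mathrm d\mu_i\le\int_0^n\frac{2s}n\big[2K\eta D_n+5\Gamma(\alpha\wedge\tau(s))\big]\mathrm ds\le Ca .$$
Using (4) again,
$$3K(v-n)^+\le(W_i-n)^++(-\psi^\star_i-2Kn)^++(-\psi^n_i-2Kn)^+ .$$
By (2), the first two terms have total integral at most $(1+4K)\int_n^\infty\tau\le Ca$. The third vanishes outside a set of measure at most $2Ka/n$, also by (2). By Hölder's inequality and (3), its integral is at most $3(2Ka)^{2/3}S_n$.

Since $\Phi_n(u^n_i)\le9K^2\Phi_n(v)$, Young's inequality yields
$$\int_A\Phi_n(u^n_i)\,\mathrm d\mu_i\le C(a+a^{2/3}S_n)\le\delta S_n^3+C'a,$$
where $C'$ depends on $\delta$ and $L$ but not on $\eta$. Choose $\eta=\delta/C'$. $\square$

The last lemma uses only that $G_t\ge0$ and $\Delta_t=G_t-G_{t+1}\ge0$.

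**Lemma 11.** *Let $(f(n))_{n\ge1}$ be positive, with $n^{3/2}f(n)$ nondecreasing and $G_0\le f(1)$. Put $\delta_L=(64L+8\cdot11^3)^{-1}$. Suppose that, for some $A>0$ and $n_0\ge2L$,*
$$G_n\le\delta_LE_n+Af(n)\qquad\text{for all }n\ge n_0 .$$
*Then $G_n\le Bf(n)$ and $S_n^3\le11^3Bf(n)$ for all $n\ge1$, where $B=\max(6A,(4n_0)^{3/2})$.*

*Proof.* We argue by strong induction. Fix $N\ge1$, assume that $G_t\le Bf(t)$ for $1\le t<N$, and put $F=Bf(N)$. Then $G_0\le N^{3/2}F$, and $G_t\le(N/t)^{3/2}F$ for $1\le t<N$. Hölder's inequality on dyadic blocks gives
$$\sum_{t<N}\Delta_t^{1/3}\le G_0^{1/3}+\sum_{k\ge0,\ 2^k<N}2^{2k/3}G_{2^k}^{1/3}\le F^{1/3}N^{1/2}\Big(1+\sum_{k\ge0,\ 2^k<N}2^{k/6}\Big)\le11F^{1/3}N^{2/3}.\tag{5}$$
This is the bound on $S_N$.

If $N\le4n_0$, then $G_N\le f(1)\le N^{3/2}f(N)\le F$. Suppose now that $N>4n_0\ge8L$. In the sum $\sum_{N/2\le n\le N}D_n$, each $\Delta_t$ appears at most $2L$ times, and only if $t\ge N/4$. The sum is therefore at most $2LG_{\lceil N/4\rceil}\le16LF$. It has at least $N/2$ terms, so some $n\in[N/2,N]$ satisfies $nD_n\le32LF$.

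For this $n$, (5) gives $S_n^3\le4\cdot11^3F$. Also $f(n)\le3f(N)$. Hence
$$G_N\le G_n\le\delta_L(32L+4\cdot11^3)F+3Af(N)\le F/2+F/2=F.\qquad\square$$

*Proof of Theorem 2.* Let $\theta\in(0,1]$ and $n\ge\max(2L,1/\theta)$. Lemma 9 with $M=\theta n$ and Lemma 7(a) give
$$G_n\le4K^2L\,\theta\,nD_n+\frac{4K}\theta\sum_i\int\Phi_n(u^n_i-b_i)\,\mathrm d\mu_i\tag{6}$$
for any constants $b_i$ with $\sum_ib_i=0$. Take $b_i=0$ and apply Lemma 10 with $A=\mathsf X_i$, $\alpha=1$ and $\delta=\theta^2$. We obtain
$$G_n\le8L^3\theta E_n+8L^2\theta^{-1}C(\theta^2,L)\,\rho(n).$$
Choose $\theta=\delta_L/(8L^3)$. The sequence $n\rho(n)$ is nondecreasing and $G_0\le\rho(1)$, so Lemma 11 applies with $f=\rho$. The resulting constant depends only on $L$. The total variation bound is Pinsker's inequality. $\square$

*Proof of Corollary 3.* We have $n^\gamma\Phi_n(W_i)\le W_i^{1+\gamma}$, and the left side tends to $0$ pointwise if $\gamma<1$. Dominated convergence gives the first statement.

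For the second, $c=c_0/\varepsilon+\log Z$ with $Z=\int e^{-c_0/\varepsilon}\mathrm dm$. Jensen's inequality gives $-\int c_0\,\mathrm dm/\varepsilon\le\log Z\le0$. So **A1** holds with $W_i=1+(\int c_0\,\mathrm d\mu_{-i}+\int c_0\,\mathrm dm)/\varepsilon$, and $\|W_i\|_2\le1+2\|c_0\|_2/\varepsilon$. $\square$

### B.3 Proof of Theorem 4

From now on, $C$ denotes constants that may depend on the problem and on $L$, but not on the iteration number.

*Proof of (a).* We have $\tau(s)\le Ce^{-\lambda s}$, and $G_n\le C/n$ by Corollary 3. We first show that each $u^n_i$ is close to a constant outside a small set.

Let $n$ be large, let $s=(\log n)/(12K^2)$, and let
$$Z=\{W_j\le s\text{ and }\psi^\star_j\ge-2Ks\text{ for all }j\}.$$
By (2), $m(Z^c)\le(2K+1)\tau(s)$. On $Z$ we have $\mathrm d\pi^\star/\mathrm dm\ge e^{-3K^2s}=n^{-1/4}$. Moreover, $e^y-1-y\ge n^{-1/2}/3$ when $|y|\ge n^{-1/4}$. Thus, for some $\gamma\in(0,1/4]$,
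$$m(|U^n|>n^{-1/4})\le m(Z^c)+3n^{3/4}G_n\le Cn^{-\gamma}=:\alpha_n .$$

By Fubini's theorem, freezing the other coordinates provides constants $b_i$ such that $\mu_i(|u^n_i-b_i|>n^{-1/4})\le\alpha_n$. Once $(K+1)\alpha_n<1$, some point avoids all $K+1$ exceptional sets, so $|\sum_ib_i|\le(K+1)n^{-1/4}$. After modifying $b_1$, we have $\sum_ib_i=0$, and the sets
$$A_i=\{|u^n_i-b_i|>(K+2)n^{-1/4}\}$$
satisfy $\mu_i(A_i)\le\alpha_n$. Since $\|u^n_i\|_1\le4\|W_i\|_1$, we also have $|b_i|\le C$. It follows that
$$\int\Phi_n(u^n_i-b_i)\,\mathrm d\mu_i\le Cn^{-3/2}+C\alpha_n/n+4\int_{A_i}\Phi_n(u^n_i)\,\mathrm d\mu_i .$$

The inequality $\alpha\wedge\tau\le\sqrt{\alpha\tau}$ gives $\rho_{\alpha_n}(n)\le Cn^{-1-\gamma/2}$. By (6) and Lemma 10 with $\delta=\theta^2$, for each fixed $\theta$ and all large $n$,
$$G_n\le20L^3\theta E_n+C_\theta\,n^{-1-\gamma/2}.$$
Choose $\theta=\delta_L/(20L^3)$ and apply Lemma 11 with $f(n)=(1+G_0)n^{-1-\gamma/2}$. $\square$

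*Proof of (b).* If $\psi\in\mathcal C$ and $(\pi_\psi)_i=\mu_i$, then $e^{-\psi_i}\le e^{W_i}\prod_{j\ne i}\int e^{2W_j}\mathrm d\mu_j$. Hence $\psi^\star_i$ and all $\psi^t_i$ lie between $-W_i-C$ and $W_i$. The densities of $\pi^\star$ and $\pi^t$ with respect to $m$ therefore lie between $C^{-1}e^{-2\oplus W}$ and $e^{2\oplus W}$. In particular, $r^t_i\le Ce^{2W_i}$.

Let $\mu'_j\propto e^{-2W_j}\mu_j$ be probability measures. Using $|e^{a/2}-e^{b/2}|\ge\frac12|a-b|e^{(a\wedge b)/2}$ and independence,
$$\sum_j\operatorname{Var}_{\mu'_j}(u^t_j)\le\int(U^t)^2\,\mathrm d\textstyle\bigotimes_j\mu'_j\le C\,h(\pi^t,\pi^\star)^2\le CG_t .\tag{7}$$

Fix $n\ge2L$ and $i$, and let $t=t_i(n)$. Write $U^t=u^n_i+b_i+Y$, where $b_i$ is a constant and $Y=\sum_{j\ne i}(u^t_j-\int u^t_j\,\mathrm d\mu'_j)$. The measures $\pi^t$ and $\pi^\star$ have the same $i$-th marginal, so $U^t$ is also the log-ratio of their conditional laws given $x_i$. Nonnegativity of relative entropy gives
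$$\int U^t\,\mathrm d\pi^\star(\cdot|x_i)\le0\le\int U^t\,\mathrm d\pi^t(\cdot|x_i).$$
By the Cauchy–Schwarz inequality, (7) and $e^{6W_j}\in\mathrm L^1(\mu_j)$,
$$|u^n_i+b_i|\le\int|Y|\,e^{2\oplus W}\mathrm d\mu_{-i}\le Ce^{2W_i}G_{n-2L}^{1/2}.$$

We also have $|r^n_i-1|\le Ce^{W_i}|\sqrt{r^n_i}-1|$. Another use of the Cauchy–Schwarz inequality, with Lemma 7(a), gives
$$G_n\le\int U^n(e^{U^n}-1)\,\mathrm d\pi^\star=\sum_i\int(u^n_i+b_i)(r^n_i-1)\,\mathrm d\mu_i\le C\,(G_{n-2L}D_n)^{1/2}.$$
Recall that $D_n=G_{n-2L}-G_n$. If $G_{n-2L}>0$, the ratio $y=G_n/G_{n-2L}$ satisfies $y^2\le C^2(1-y)$. It is therefore bounded away from $1$, uniformly in $n$. $\square$

## C Proofs of Section 4

### C.1 Proof of Theorem 5

**Reduction to the leaves.** The iterates have the same conditional law given the leaves as $\pi^0$. By the chain rule for relative entropy, so does any minimizer of finite entropy. It is therefore enough to solve the problem for the joint law of the leaves, and $\mathrm{KL}(\pi^\star|\pi^n)$ is unchanged by this restriction. From now on, $\pi^t$ and $\pi^\star$ denote laws of the leaves.

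Integrating out the internal vertices gives $\pi^0=e^{-q}\bigotimes_i\nu^0_i$. Here $\nu^0_i$ is Lebesgue measure, except that $\nu^0_{v_0}=\mu_{v_0}$ if the root is a leaf. Up to an additive constant, $q$ is the minimum of the Gaussian exponent over the internal variables. Placing these variables at $0$ shows that
$$-C\le q(x)\le C+\Lambda\sum_i|x_i|^2,\qquad\Lambda=2\bar w/\varepsilon .$$

**The first $2L$ steps.** Each iterate has the form $\pi^t=e^{-q}\bigotimes_i\nu^t_i$. Let $e^{\chi^t_i}$ be the $\mu_i$-density of the restriction of $\nu^t_i$ to $\{g_i>0\}$. Thus $\chi^0_i=-\log g_i$, except that $\chi^0_i=0$ at a root leaf. Once leaf $i$ has been updated, $\nu^t_i=e^{\chi^t_i}\mu_i$. If $i=i_t$, then
$$e^{-\chi^{t+1}_i(x_i)}=\int e^{-q}\,\mathrm d\textstyle\bigotimes_{j\ne i}\nu^t_j,\tag{8}$$
and $r=e^{\chi^t_i-\chi^{t+1}_i}$ satisfies $\int r\,\mathrm d\mu_i=\pi^t_i(g_i>0)\le1$.

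By induction, all $\chi^t_j$ are integrable and their means are nondecreasing in $t$. Indeed, $\chi^{t+1}_i\ge\chi^t_i+1-r$, while Jensen's inequality in (8) gives
$$\chi^{t+1}_i\le\int q\,\mathrm d\mu_{-i}-\sum_{j\ne i}\int\chi^0_j\,\mathrm d\mu_j\le\Lambda|x_i|^2+C.\tag{9}$$

Before a non-root leaf $i$ is first updated, its conditional law given all other vertices is still the Gaussian kernel of its edge. At that first update, the right side of (8) is the Lebesgue density of $\pi^t_i$, and is therefore bounded. So $\chi_i\ge-C$ just after this update. At a root leaf the same bound holds at time $0$.

Each later update lowers $\chi_i$ by at most $(\log r)^+$, and $\int e^{(\log r)^+}\mathrm d\mu_i\le2$. By Hölder's inequality,
$$\chi^{2L}_i\ge-C-\xi_i,\qquad\xi_i\ge0,\qquad\int e^{\xi_i/(2L)}\mathrm d\mu_i\le2.\tag{10}$$
If $e^{\Lambda|x|^2}\in\mathrm L^1(\mu_j)$ for all $j$, we may take $\xi_i=0$. To see this, insert (9) into (8) for the updates at times $L\le t<2L$.

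**Conclusion.** We have $\pi^{2L}=e^{-c}m$ with $c=q-\oplus\chi^{2L}$. By (9) and (10), this measure satisfies **A1**, as well as $c\le\oplus W$, with
$$W_i=\Lambda|x_i|^2+\xi_i+C .$$
On couplings, $\mathrm{KL}(\cdot|\pi^0)$ and $\mathrm{KL}(\cdot|\pi^{2L})$ differ by the finite constant $\sum_i\int(\chi^{2L}_i-\chi^0_i)\,\mathrm d\mu_i$. The two problems thus have the same unique solution, and we may restart the iteration at time $2L$.

Since $\xi_i\in\mathrm L^2(\mu_i)$, we have $\rho(n)\le C/n+C\sum_i\int\Phi_n(|x|^2)\,\mathrm d\mu_i$. The term $C/n$ can be absorbed because $\Phi_n\ge\Phi_1/n$. The time shift is harmless because $\rho(n-2L)\le2\rho(n)$ for $n\ge4L$. Part (a) now follows from Theorem 2 and the dominated convergence argument of Corollary 3.

Under the first hypothesis of (b), each $W_i$ has an exponential moment, so Theorem 4(a) applies. If $\lambda\ge6\Lambda$, we take $\xi_i=0$ and apply Theorem 4(b).

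For (c), the law of $x_v$ given the leaves is Gaussian, with a fixed non-degenerate covariance. Each derivative of its density is bounded uniformly in the leaves. Integrate against $\pi^n-\pi^\star$ and use Pinsker's inequality. $\square$

### C.2 Proof of Theorem 6

We keep the notation of Appendix C.1. Since the root is a leaf, $q$ is invariant under a common translation of all its arguments.

*Proof of (a).* The upper bound is Theorem 5(a), because $\int\Phi_n(|x|^2)\,\mathrm d\mu_i$ has order $n^{1-p/2}$. For the restarted iteration, Lemma 11 also gives $S_n^3\le Cn^{1-p/2}$. Hence (3) and (10) give, for large $n$,
$$\chi^n_i\ge-n-\zeta_i,\qquad\zeta_i\ge0,\qquad\int\zeta_i^3\,\mathrm d\mu_i\le Cn^{3-p/2}.\tag{11}$$
We construct an event whose probability is polynomially small under $\pi^\star$ and exponentially small under $\pi^n$.

**Step 1: an event of large cost.** Relabel the leaves so that $\sigma_2>\sigma_1$, and fix $\omega\in(1,\sigma_2/\sigma_1)$. As $R\to\infty$, we have $\mu_i(|x|>R)\sim a_0\sigma_i^pR^{-p}$ for some $a_0>0$. So there are $a,b>0$ such that, for large $R$, the event
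$$B_0=\{|x_1|\le R,\ |x_2|>\omega R,\ |x_j|\le bR\text{ for all }j\}$$
satisfies
$$\pi^\star(B_0)\ge\mu_2(|x|>\omega R)-\mu_1(|x|>R)-\sum_j\mu_j(|x|>bR)\ge2aR^{-p}.$$
The Cauchy–Schwarz inequality along the path from leaf $1$ to leaf $2$ gives $q\ge C^{-1}|x_1-x_2|^2-C$. We can thus fix $\delta>0$ such that $q\ge(2K^2+1)\delta R^2-C$ on $B_0$. Set $R^2=An$, where $A\ge1/\delta$ is chosen below.

**Step 2: the potentials are rarely large.** Consider the $O(R^d)$ unit lattice cubes $Q$ that meet $\{|x|\le bR\}$. Each satisfies $\mu_j(Q)\ge C^{-1}R^{-d-p}$, and $q\le C$ on $Q^K$. Call $Q$ *good* if $\mu_j(Q\cap\{\zeta_j\le\delta R^2\})\ge\mu_j(Q)/2$ for all $j$.

The ratios $g_i/g_j$ are bounded. By (11), the cubes that are not good therefore have total $\mu_i$-measure at most
$$C\sum_j\mu_j(\zeta_j>\delta R^2)\le CA^{p/2-3}R^{-p},$$
with $C$ independent of $A$.

On $\{\zeta_j\le\delta R^2\}$ we have $\chi^n_j\ge-2\delta R^2$. Let $Q$ be good, and integrate $e^{\oplus\chi^n-q}$ over the product of $Q\cap\{\chi^n_i>2K\delta R^2\}$ and the sets $Q\cap\{\zeta_j\le\delta R^2\}$, $j\ne i$. This gives
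$$1\ge e^{2\delta R^2-C}\,\mu_i\big(Q\cap\{\chi^n_i>2K\delta R^2\}\big)\prod_{j\ne i}\frac{\mu_j(Q)}2 .$$
Sum over the cubes, and choose first $A$ and then $n$ large. We obtain
$$\sum_i\mu_i\big(|x|\le bR,\ \chi^n_i>2K\delta R^2\big)\le CA^{p/2-3}R^{-p}+CR^Ce^{-2\delta R^2}\le aR^{-p}.$$

**Step 3: conclusion.** Let $B=B_0\cap\{\chi^n_i\le2K\delta R^2\text{ for all }i\}$. Then $\pi^\star(B)\ge aR^{-p}$ and $\pi^n(B)\le Ce^{-\delta R^2}$. Restricting relative entropy to the partition $\{B,B^c\}$ gives, for large $n$,
$$G_n\ge\pi^\star(B)\Big(\log\frac{\pi^\star(B)}{\pi^n(B)}-1\Big)\ge\frac{a\delta}2R^{2-p}=\frac{a\delta}2(An)^{1-p/2}.$$
Monotonicity of $G_n$ covers the remaining values of $n$. $\square$

*Proof of (b).* For $j\ge1$, let $z_j=2^{j^2}$ and $I_j=[z_j,z_j+1]$. Let $\mu$ have density $\sum_jm_j\mathbf 1_{I_j}$, where $m_j\propto e^{-z_j^2/j}$ and $\sum_jm_j=1$. This measure satisfies **A3** and the stated integrability conditions. Put $\ell_j=\log(1/m_j)$, so that $\ell_j\to\infty$ and $\ell_j=o(z_j^2)$.

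Let the root be leaf $K$, and let $a^t_{i,j}$ be the average of $\chi^t_i$ over $I_j$. Initially $\chi^0_i$ is constant on $I_j$, with $a^0_{i,j}=\ell_j$ for $i<K$ and $a^0_{K,j}=0$. Suppose, for a contradiction, that $G_n=O(n^{-1-\kappa})$ for some $\kappa>0$.

**Step 1: fast convergence removes the initial asymmetry.** For $t\ge2L$, let $r=r^t_{i_t}$. Pinsker's inequality gives
$$\|\log r\|_1=\Delta_t+2\int(\log r)^+\mathrm d\mu\le\Delta_t+2\int(r-1)^+\mathrm d\mu\le\Delta_t+\sqrt{2\Delta_t}.$$
Moreover, $\sum_{t\ge n}\sqrt{\Delta_t}\le\sum_{l\ge0}(2^ln\,G_{2^ln})^{1/2}=O(n^{-\kappa/2})$. So $\chi^n$ converges in $\mathrm L^1$, at rate $O(n^{-\kappa/2})$, to a limit $\chi^\infty$. Since $G_n\to0$, we have $\pi^\star=e^{\oplus\chi^\infty-q}m$.

The measure $\pi^\star$ is the unique coupling minimizing the symmetric functional $\int q\,\mathrm d\pi+\mathrm{KL}(\pi|m)$. It is thus invariant under permutations of the leaves, which forces $\chi^\infty_1-\chi^\infty_K$ to be constant. With $n_k=\lceil m_k^{-2/\kappa}\rceil$, we deduce that for large $k$,
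$$|a^{n_k}_{1,k}-a^{n_k}_{K,k}|\le C+Cn_k^{-\kappa/2}/m_k\le C.\tag{12}$$

**Step 2: the asymmetry persists.** Fix a large $k$. All constants below are independent of $j$, $k$ and $t$. We prove by induction on $t\le n_k$ that
$$a^t_{i,j}\ge a^0_{i,j}-t/n_k\qquad\text{for all }i\text{ and all }j\ge k.\tag{13}$$
Assume (13) up to time $t$. Restrict the integral in (8) to $I_j^{K-1}$ and apply Jensen's inequality. Since $q\le C$ on $I_j^K$ and $\sum_la^0_{l,j}=(K-1)\ell_j$, we get
$$\chi^t_i\le a^0_{i,j}+C\qquad\text{on }I_j,\quad j\ge k.\tag{14}$$
This bound is trivial for a leaf that has not yet been updated. Using (9) on the intervals $I_j$ with $j<k$, we conclude that every $\nu^t_i$ has Lebesgue density at most $e^{Cz_{k-1}^2}$.

Let $i=i_t$, and let $l$ be a leaf with $\pi^t_l=\mu$: take the last leaf updated, or the root if $t=0$. If $l=i$, the update changes nothing, so assume $l\ne i$. If $x_i\in I_j$ and $x_l\in\operatorname{supp}\mu\setminus I_j$, then $|x_l-x_i|\ge z_j/2$. For fixed $x_i$, the measure $e^{-q}\mathrm dx_{-i}$ is a probability measure under which $x_l-x_i$ is a centered Gaussian of fixed variance. Hence, for some $a>0$, all large $k$ and all $j\ge k$,
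$$\pi^t_i(I_j)\le\pi^t_l(I_j)+\pi^t(x_i\in I_j,\ x_l\notin I_j)\le m_j+2e^{CKz_{k-1}^2-az_j^2}\le m_j(1+1/n_k).$$
The last inequality holds because $z_{k-1}^2+\log n_k=o(z_k^2)$ and $\ell_j=o(z_j^2)$. Jensen's inequality now gives
$$a^{t+1}_{i,j}-a^t_{i,j}\ge-\log\big(\pi^t_i(I_j)/m_j\big)\ge-1/n_k,$$
which completes the induction.

At time $n_k$, (13) and (14) give $a^{n_k}_{1,k}-a^{n_k}_{K,k}\ge\ell_k-C$. Since $\ell_k\to\infty$, this contradicts (12). $\square$
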